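# THE OPTIMAL ACCURACY OF SIMULTANEOUS NONSTATIONARY OPTIMIZATION AND ESTIMATION WITH LINEAR SEMIALGEBRAIC OBSERVATION MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how closely control variables can follow the solutions of an optimization problem whose unknown parameters drift and are observed only through the controls actually applied. We assume that the mean observation is linear in the parameters, that these lie in a convex compact set, and that the data are continuous and semialgebraic. We also impose an overlap condition on the sets of ε-solutions, which holds, for instance, when the error is the distance to a unique solution.

The answer is given by a function $H(\varepsilon)$, the length of a weighted shortest path in the space of *pairs* of parameters. With Gaussian noise, no procedure can maintain accuracy $\varepsilon$ if the drift per step $\delta$ exceeds a constant multiple of $H(\varepsilon)$. Conversely, let $H(\varepsilon)\ge\delta^{1-\eta}$, with $\eta>0$ fixed and $\delta$ small. Then a procedure which knows bounds on the drift and the noise variance maintains accuracy $O(\varepsilon)$, with high probability, for a time exponential in a power of $1/\delta$. For drift $s^{-\gamma}$ at step $s$, $0<\gamma<1$, the optimal exponent of convergence with probability 1 is $\gamma/\kappa$, where $\kappa$ is the order of vanishing of $H$.

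## I. INTRODUCTION

Ermoliev and Gaivoronski (1982, Section III) posed the problem of following the minimum of a function $\phi(x,u_s^*)$ when the unknown vector $u_s^*$ changes with the iteration number $s$ and its observation depends on the current control $x^s$. They proved a tracking theorem for a given sequence of estimates. They also obtained consistent estimates of a *constant* parameter by adding vanishing random perturbations to the controls, singling out observations with mean $A(x^s)u^*$. Their results do not say what can be achieved when the parameter drifts while the perturbations vanish. Small perturbations keep the control near the optimum but reveal the drift slowly, so each model has a limit of accuracy. Our purpose is to find this limit.

Later work treats parts of the question. Tracking errors are well understood when excitation is assumed (Guo and Ljung 1995) or gradients are observed (Madden, Becker, and Dall'Anese 2021; Cutler, Drusvyatskiy, and Harchaoui 2023). For constant parameters, a lack of excitation can lead to a wrong limit (Lai and Robbins 1982; Keskin and Zeevi 2018). Bounds on the controls themselves are known for a fixed quadratic response (Pearlmutter 2005) and for fixed bandit problems (Liu et al. 2024).

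The closest results with drift concern cumulative losses, for convex costs (Besbes, Gur, and Zeevi 2015) and for linear demand (Keskin and Zeevi 2017). General linear observation models were studied by Kirschner, Lattimore, and Krause (2020), with cumulative losses and constant parameters. A cumulative criterion permits occasional experiments far from the optimum. The criterion of Ermoliev and Gaivoronski, which we retain, applies to every control. We know of no earlier result giving the optimal accuracy under drift, model by model, for this criterion.

We obtain such a result for semialgebraic models with observations linear in the parameters, under the overlap condition (B) of Section III. Theorem 1 is a lower bound for all procedures. Theorem 2 matches it up to a constant factor in the accuracy and a subpolynomial factor in the drift. Theorem 3 deduces the exact exponent. Section VIII calculates this exponent and shows that holding one of two competing parameters fixed can give the wrong value.

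## II. A SIMPLE EXAMPLE

We begin with an informal calculation, which is justified in Section VIII. Suppose that a price $x$ produces mean demand $u_1+u_2x$, so that the best price is $-u_1/2u_2$. Let the parameters move by at most $\delta$ per step, and let the controls stay within $\varepsilon$ of the optimum.

Rotate the demand line about its point at the optimal price, through an angle of order $\varepsilon$. This moves the optimum by a multiple of $\varepsilon$ but changes the observed means by only $O(\varepsilon^2)$. The rotation takes about $\varepsilon/\delta$ steps, which supply information of order $\varepsilon^5/\delta$. We therefore expect the accuracy to be limited by $\delta^{1/5}$.

Here one of the two competing parameters is at rest. In general both may move. They can separate in a region where their difference is invisible and harmless, and then travel together to a region where it matters. All pairs of paths must therefore be considered.

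The main difficulty is to show that nothing else limits the accuracy. There are too many paths to test against each other, and the controls depend on the noise. We shall test only small convex sets of parameters over intervals of time. A geometric argument will then turn any failure of these tests to separate two parameters into a pair of almost indistinguishable paths.

## III. GENERAL PROBLEM

Let $X\subset R^n$ be compact and let $U\subset R^k$ be convex and compact. The *error* of the control $x$ under the parameter $u$ is a function $\rho(x,u)\ge0$ with $\min_{x\in X}\rho(x,u)=0$. The usual choices are

$$\rho(x,u)=\phi(x,u)-\min_{y\in X}\phi(y,u)\qquad\text{and}\qquad\rho(x,u)=\|x-x^*(u)\|,$$

where $x^*(u)\in X$ is the unique solution of a problem whose objective and constraints may both depend on $u$. The set of ε-solutions is

$$X^\varepsilon(u)=\{x\in X\mid\rho(x,u)\le\varepsilon\}.$$

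To exclude a trivial case, suppose that $X^0(u)\cap X^0(v)=\emptyset$ for some $u,v\in U$.

At step $s=1,2,\ldots$ the parameter $u_s^*\in U$ is determined first. It may depend on the past, subject to

$$\|u_{s+1}^*-u_s^*\|\le\delta_s.\tag{1}$$

Let $\mathcal F_s$ denote the history up to this moment. A *procedure* chooses $x^s\in X$ from its earlier controls and observations, possibly with fresh randomization, and observes the $\ell$-dimensional vector

$$h^s=A(x^s)u_s^*+\xi^s,\qquad E\{\xi^s\mid\mathcal F_s,x^s\}=0,\qquad E\{\|\xi^s\|^2\mid\mathcal F_s,x^s\}\le\sigma^2.\tag{2}$$

The model, the bounds $\delta_s$, and $\sigma>0$ are known. By *Gaussian noise* we mean independent normal vectors $\xi^s$ whose components are independent with variance $\sigma^2/\ell$.

Consider the following assumptions:

(A) the sets $X,U$ are semialgebraic, and the functions $\rho(x,u)$ and $A(x)$ are continuous and semialgebraic;

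(B) there is a constant $L$ such that, for all $\varepsilon>0$ and $u,v\in U$,

$$X^\varepsilon(u)\cap X^\varepsilon(v)\ne\emptyset\quad\Longrightarrow\quad X^\varepsilon(v)\subseteq X^{L\varepsilon}(u).$$

A set is semialgebraic if it is a finite Boolean combination of sets given by polynomial inequalities, and a function is semialgebraic if its graph is. By the Tarski–Seidenberg theorem, optimal values and unique solutions of polynomial programs are semialgebraic functions of their parameters.

Condition (B) holds with $L=3$ for $\rho=\|x-x^*(u)\|$. More generally, the triangle inequality gives (B) whenever $\rho$ lies between two positive multiples of $\|g(x)-g^*(u)\|^p$, for some maps $g,g^*$ and some $p>0$. This covers the error in the objective for uniformly smooth, strongly convex problems with interior solutions. It also allows nonunique solutions, since $g$ need not be injective. Convexity in $x$ is not required.

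The letters $c,C$ denote positive constants which depend only on the model and $\sigma$, and may change from line to line.

## IV. THE BARRIER BETWEEN SETS OF ε-SOLUTIONS

Give pairs $p=(v,u)\in U^2$ the norm $\max\{\|v\|,\|u\|\}$, and put

$$D_\varepsilon(v,u)=\max\{\|A(x)(u-v)\|\mid x\in X^\varepsilon(v)\}.$$

This measures how well $u$ can be distinguished from $v$ by controls acceptable for $v$. It is bounded uniformly in $\varepsilon$.

The *action* of a rectifiable path in $U^2$ is the integral of $D_\varepsilon^2$ with respect to arc length. Let $d_\varepsilon(p,q)$ be the infimum of the action over paths from $p$ to $q$. This is a degenerate metric of the kind used by Agmon (1982). Let $\Delta=\{(u,u)\mid u\in U\}$, and define the *barrier*

$$H(\varepsilon)=\inf\{d_\varepsilon(\Delta,(v,u))\mid X^\varepsilon(v)\cap X^\varepsilon(u)=\emptyset\}.\tag{3}$$

It plays the part which the two-point modulus of Donoho and Liu (1991) plays in estimation.

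We need one known fact from real algebraic geometry (see Yomdin and Comte 2004, Chapter 4). A semialgebraic set contained in a ball of radius $a$ has at most $N$ connected components, and any two points of one component can be joined inside it by a path of length at most $Na$. Here $N$ depends only on the dimension and on the number and degrees of the defining polynomials. Under (A), $D_\varepsilon(p)$ is semialgebraic jointly in $(\varepsilon,p)$, so this fact gives the following lemma.

**LEMMA 1.** *Let (A) hold. There is an integer $N$ such that, for all $\varepsilon,a,b>0$ and $p_0\in U^2$, the set*

$$\{p\in U^2\mid\|p-p_0\|\le a,\ D_\varepsilon(p)^2\le b\}$$

*has at most $N$ components, and any two points of one component are joined inside it by a path of length at most $Na$.*

**THEOREM 1.** *Let (A) hold and let the noise be Gaussian. There are constants $c,C$ with the following property. Assume that $0<\delta\le1$ and $H(\varepsilon)<c\delta$.*

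*Then there is a point $u^0\in U$ such that, for every procedure, every deterministic sequence $u_1^*,\ldots,u_t^*$ ending at $u^0$ has a deterministic continuation with increments at most $\delta$ for which*

$$P\{\rho(x^s,u_s^*)>\varepsilon\ \text{ for some }s\in[t,t+C/\delta]\}\ge1/4.$$

*Proof.* Put $b=c\delta$. Take a path of action less than $b$ from $\Delta$ to a pair with disjoint sets of ε-solutions, parametrized by arc length.

We first bound its length. Let $Z=\{p\in U^2\mid D_\varepsilon(p)^2\le b\}$. The path spends length at most 1 outside $Z$. Treat the components of $Z$ in turn. If the current path meets a component, choose two visits within $1/2$ of the infimum and the supremum of the visiting times. Replace the part between them by a path from Lemma 1. The length spent in that component is now bounded by a constant, and later replacements do not increase it. We obtain a path $p(\cdot)$ with the same endpoints, length at most $C$, and action at most $Cb$.

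Sample this path at arc lengths $\theta,\theta+\delta,\ldots$ The sum of the sampled values of $D_\varepsilon^2$, averaged over $\theta\in[0,\delta)$, equals the action divided by $\delta$. Choose $\theta$ for which the sum is at most this average, and add the two endpoints. This gives pairs $(v_i,u_i)$, $0\le i\le T\le C/\delta$, with increments at most $\delta$ and

$$v_0=u_0,\qquad\sum_{i<T}D_\varepsilon(v_i,u_i)^2\le Cc,\qquad X^\varepsilon(v_T)\cap X^\varepsilon(u_T)=\emptyset.\tag{4}$$

Here $C$ does not depend on the choice of $c$.

Set $u^0=u_0$. Let $P$ and $Q$ be the laws of the controls and observations, up to the choice of $x^{t+T}$, under the continuations $u_{t+i}^*=v_i$ and $u_{t+i}^*=u_i$. Consider the event

$$\mathcal E=\{x^{t+i}\in X^\varepsilon(v_i),\ i=0,\ldots,T\}.$$

Define $Q'$ like $Q$, except that the observation at step $t+i$ is generated by $v_i$ whenever $x^{t+i}\notin X^\varepsilon(v_i)$. Then $Q'(\mathcal E)=Q(\mathcal E)$. By the chain rule and (4), the Kullback–Leibler divergence of $P$ from $Q'$ is at most $\ell Cc/2\sigma^2$. Choose $c$ so that this is at most $1/2$. Pinsker's inequality gives

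$$P(\mathcal E^c)+Q(\mathcal E)\ge1/2.$$

Under the first continuation, $\mathcal E^c$ implies an error greater than $\varepsilon$. Under the second, $\mathcal E$ implies such an error at step $t+T$. One of the two continuations therefore has the required property. ∎

## V. CONSTRUCTION OF PATHS WITH SMALL ACTION

A test over an interval of time has to allow for the drift within that interval. It can show only that the competing parameters are *near* pairs which are hard to distinguish. These pairs may jump from step to step, and they depend on the length of the interval. The next lemma assembles them into one path.

**LEMMA 2.** *Let (A) hold, and let $\varepsilon>0$, $0<\delta\le1/2$, $T=\lfloor1/\delta\rfloor$, $\Lambda\ge1$. For $r=1,\ldots,T$ let there be given a convex compact set $V_r\subseteq U$, a pair $p_r\in V_r\times U$, and a seminorm $\|\cdot\|_r$. Put*

$$m_r(a)=\min\{\|u-v\|_r\mid(v,u)\in V_r\times U,\ \|(v,u)-p_r\|\le a\}.$$

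*Assume that*

(a) $\|p_{r+1}-p_r\|\le\delta$;

(b) $D_\varepsilon(v,u)\le\|u-v\|_r$ *for all* $(v,u)\in V_r\times U$;

(c) $\sum_{r\in I}m_r(4|I|\delta)^2\le\Lambda$ *for every interval $I\subseteq\{1,\ldots,T\}$, where $|I|$ is its number of steps.*

*Then*

$$d_\varepsilon(\Delta,p_T)\le\Lambda\delta\exp\big(C\sqrt{\log(1/\delta)}\big).$$

*Proof.* Let $R=\lceil\exp\sqrt{\log(1/\delta)}\,\rceil$, and let $J$ be the largest integer with $R^J\le T$. Thus $J\le\sqrt{\log(1/\delta)}$. For $0\le j\le J$ write

$$n_j=R^j,\qquad a_j=4n_j\delta,\qquad K=2(J+1)R\Lambda,\qquad b=RK\delta.$$

Let $q_j(r)$ be a pair attaining $m_r(a_j)$. Call the step $r$ *$j$-good* if

$$m_r(a_i)^2\le K/n_i\qquad\text{for all }i\le j.$$

**1. Good steps are frequent.** By (c), the inequality with index $i$ fails for at most $n_i\Lambda/K$ steps in any interval of $n_i$ steps. An interval of $n_j$ steps splits into such intervals for each $i\le j$. Hence it contains at most

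$$(j+1)n_j\Lambda/K\le n_j/2R$$

steps which are not $j$-good. In particular, every step is 0-good. For $j\ge1$, any $n_{j-1}$ consecutive steps lie in an interval of $n_j$ steps, and so include a $j$-good step.

**2. Changing the scale.** Let $r$ be $j$-good, with $j\ge1$. The segment from $q_{j-1}(r)$ to $q_j(r)$ lies in $V_r\times U$ and has length at most $2a_j$. By (b) and convexity of the seminorm, $D_\varepsilon^2\le K/n_{j-1}$ on this segment. Therefore

$$d_\varepsilon(q_{j-1}(r),q_j(r))\le8b.\tag{5}$$

**3. Changing the time.** Let $\omega_j$ be the maximum of $d_\varepsilon(q_j(r),q_j(r'))$ over $j$-good steps with $0\le r'-r\le n_j$. For $j=0$ the two pairs are at most $9\delta$ apart, so $\omega_0\le C\delta\le Cb$. We claim that

$$\omega_j\le N(8Nb+16b+\omega_{j-1}),\qquad j\ge1.\tag{6}$$

Fix such $r,r'$. For every $j$-good step $t\in[r,r']$, the pair $q_j(t)$ belongs to

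$$Z=\{p\in U^2\mid\|p-p_r\|\le2a_j,\ D_\varepsilon(p)^2\le K/n_j\}.$$

By Lemma 1, two points of one component of $Z$ are at $d_\varepsilon$-distance at most $2Na_jK/n_j\le8Nb$.

Starting from $r$, jump to the last $j$-good step in $[r,r']$ whose pair lies in the same component as the current pair. Unless $r'$ has been reached, move to the next $j$-good step and repeat. No component is used twice, so there are at most $N$ jumps and $N$ moves.

By part 1, each move joins steps at most $n_{j-1}$ apart, and both are $(j-1)$-good. Applying (5) at each end shows that the move costs at most $16b+\omega_{j-1}$. This proves (6), and hence $\omega_j\le C^{j+1}b$.

**4. Reaching the diagonal.** Let $r_j$ be the last $j$-good step. We have $r_0=T$ and $d_\varepsilon(p_T,q_0(T))\le Cb$. For $j\ge1$, part 1 gives $T-n_{j-1}<r_j\le r_{j-1}\le T$. Consequently

$$d_\varepsilon(q_{j-1}(r_{j-1}),q_j(r_j))\le\omega_{j-1}+8b.$$

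Finally, write $q_J(r_J)=(v,u)$. On the segment from $(v,u)$ to $(v,v)$,

$$D_\varepsilon^2\le K/n_J\le KR/T\le2b,$$

so its action is at most $Cb$. Adding these estimates yields

$$d_\varepsilon(\Delta,p_T)\le C^{J+1}b=2C^{J+1}(J+1)R^2\Lambda\delta.$$

The bounds on $R$ and $J$ complete the proof. ∎

## VI. SIMULTANEOUS OPTIMIZATION AND ESTIMATION PROCEDURE

The procedure maintains a convex compact set $V_s$ of candidate parameters, as in set-membership estimation (Schweppe 1968). Its other ingredients are also known: barycentric spanners (Awerbuch and Kleinberg 2008), tests based on the closest points of two convex sets (see Goldenshluger, Juditsky, and Nemirovski 2015), and the quadratic substitute for the exponential used by Catoni (2012).

Fix target accuracies $\varepsilon_s>0$ and a number $0<\beta\le1/2$. Put

$$G=\sigma^2+\max_{x\in X,\ u,v\in U}\|A(x)(u-v)\|^2,\qquad\lambda=1/(2G).$$

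The steps are grouped into *epochs*, the first of which begins with $V_1=U$. Step $s$ has three parts.

**1. Choice of the control.** Form the compact set $K_s=\bigcup_{v\in V_s}X^{\varepsilon_s}(v)$. Choose $z_1,\ldots,z_k\in K_s$, with repetitions allowed, such that

$$\max_{x\in K_s}\|A(x)w\|\le k\sqrt\ell\,|w|_s\quad\text{for all }w,\qquad\text{where }|w|_s^2=\frac1k\sum_{i=1}^k\|A(z_i)w\|^2.\tag{7}$$

To find these points, select a basis of maximal volume from the rows of the matrices $A(x)$, $x\in K_s$, within their linear span. By Cramer's rule, every row is a combination of the basis with coefficients in $[-1,1]$. The points which supply the basis, supplemented arbitrarily, therefore satisfy (7).

Draw $x^s$ uniformly from the list $z_1,\ldots,z_k$ and observe $h^s$.

**2. Tests.** For each interval $I=\{t,\ldots,s\}$ with $t\ge s/2$, let $a=a_I=|I|\delta_t$. Fix in advance a set $\mathcal N_I\subseteq U$ of at most $C(1+1/a)^k$ points such that every point of $U$ is at distance less than $a$ from it. For $y,z\in\mathcal N_I$ and $r\in I$, put

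$$P_r=\{v\in V_r\mid\|v-y\|\le2a\},\qquad Q=\{u\in U\mid\|u-z\|\le2a\}.$$

Choose $(v_r',u_r')\in P_r\times Q$ minimizing $|u_r'-v_r'|_r$, and define

$$e_r=|u_r'-v_r'|_r,\qquad\zeta_r=\Big\langle A(x^r)(u_r'-v_r'),\ h^r-A(x^r)\frac{u_r'+v_r'}2\Big\rangle.$$

If $P_r$ is empty, put $e_r=\zeta_r=0$. Define the positive quantities

$$M^\pm(I,y,z)=\prod_{r\in I}\Big(1\pm\lambda\zeta_r+\frac{\lambda^2\zeta_r^2}2\Big)\exp(\lambda e_r^2/4).\tag{8}$$

Let $\nu_s$ be the number of triples $(I,y,z)$ at step $s$, and let $\Theta_s=4s^2\nu_s/\beta$.

**3. New candidates.** Whenever $I$ lies within the current epoch and $M^+(I,y,z)\ge\Theta_s$, delete from $V_s$ all points at distance less than $a_I$ from $y$. If some points survive, let $W_s$ be their convex hull and put

$$V_{s+1}=\{v\in U\mid\operatorname{dist}(v,W_s)\le\delta_s\}.\tag{9}$$

Otherwise begin a new epoch with $V_{s+1}=U$.

The design points at step $r$ are chosen by a fixed rule from $V_r$, and the pair $(v_r',u_r')$ by a fixed rule from $V_r,I,y,z$. Each $V_r$ has finitely many possible values, so these choices are $\mathcal F_r$-measurable.

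**THEOREM 2.** *Assume that*

(a) *conditions (A), (B), (1), and (2) hold;*

(b) *$\delta_s$ and $\varepsilon_s$ are positive and nonincreasing, and $\delta_t\le2\delta_s$ for $s/2\le t\le s$.*

*For a sufficiently large constant $C$, let $\mathcal S$ be the set of steps at which $1/s\le\delta_s\le1/4$ and*

$$H(\varepsilon_s)>\Gamma_s,\qquad\Gamma_s=\delta_s\exp\big(C\sqrt{\log(1/\delta_s)}\big)\log(s/\beta).\tag{10}$$

*Then the above procedure satisfies*

$$\rho(x^s,u_s^*)\le L\varepsilon_s$$

*for all $s\in\mathcal S$ with probability at least $1-\beta$, and for all but finitely many $s\in\mathcal S$ with probability 1.*

*Proof.* **1. Errors of the tests.** Fix $(I,y,z)$ and $r\in I$, and suppose that $P_r\ne\emptyset$. Let $\langle\cdot,\cdot\rangle_r$ be the bilinear form of $|\cdot|_r$, and put $w=u_r'-v_r'$. The optimality conditions for the closest pair are

$$\langle w,v-v_r'\rangle_r\le0\quad(v\in P_r),\qquad\langle w,u-u_r'\rangle_r\ge0\quad(u\in Q).$$

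From (2) and the choice of $x^r$,

$$E\{\zeta_r\mid\mathcal F_r\}=\langle w,u_r^*-(u_r'+v_r')/2\rangle_r,\qquad E\{\zeta_r^2\mid\mathcal F_r\}\le Ge_r^2.$$

The conditional mean is thus at most $-e_r^2/2$ if $u_r^*\in P_r$, and at least $e_r^2/2$ if $u_r^*\in Q$. Taking the upper sign in the first case and the lower sign in the second, we obtain

$$E\{1\pm\lambda\zeta_r+\lambda^2\zeta_r^2/2\mid\mathcal F_r\}\le1-\lambda e_r^2/4\le\exp(-\lambda e_r^2/4).$$

This also holds when $P_r$ is empty. Successive conditioning gives

$$E\big[M^+\mathbf 1\{u_r^*\in P_r\text{ for all }r\in I\}\big]\le1,\qquad E\big[M^-\mathbf 1\{u_r^*\in Q\text{ for all }r\in I\}\big]\le1.\tag{11}$$

Call step $s$ *misleading* if, for one of its triples, either random variable in (11) is at least $\Theta_s$. This has probability at most $2\nu_s/\Theta_s=\beta/(2s^2)$. With probability at least $1-\beta$ there are no misleading steps, and with probability 1 there are finitely many.

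**2. The number of epochs.** Suppose that $u_r^*\in V_r$ at all steps $r\le s$ of the current epoch. If a triple $(I,y,z)$ deletes $u_s^*$, then $\|u_s^*-y\|<a_I$. By (1), $u_r^*\in P_r$ for all $r\in I$, so step $s$ is misleading. If $u_s^*$ survives, then $u_{s+1}^*\in V_{s+1}$ by (9).

Every epoch starts with the whole of $U$. Hence an epoch which begins after the last misleading step never ends. There are finitely many epochs with probability 1, and only one if no step is misleading.

The final epoch may have begun earlier and may have lost the true parameter. The rest of the proof therefore does not assume that $u_s^*\in V_s$.

**3. The information against a surviving candidate.** Let $s\in\mathcal S$, $\delta=2\delta_s$, and $T=\lfloor1/\delta\rfloor\le s/2$. Suppose that the steps $s-T,\ldots,s$ belong to one epoch and that none is misleading. By parts 1 and 2, it suffices to prove the assertion in this case. At all these steps $\delta_r\le\delta$.

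Consider an interval $I=\{t,\ldots,t'\}\subseteq\{s-T,\ldots,s-1\}$. It is among those tested at step $t'$. Write $a=a_I\le|I|\delta$, and let $v$ survive step $t'$. Choose $y,z\in\mathcal N_I$ with

$$\|v-y\|<a,\qquad\|u_{t'}^*-z\|<a.$$

By (9) and the inclusions $W_r\subseteq V_r$, each $V_r$, $r\in I$, has a point within $a$ of $v$. Thus every $P_r$ is nonempty. Also $u_r^*\in Q$ for all $r\in I$.

We have $M^+<\Theta_{t'}$ because $v$ survives, and $M^-<\Theta_{t'}$ because $t'$ is not misleading. The identity

$$(1+\theta+\theta^2/2)(1-\theta+\theta^2/2)=1+\theta^4/4$$

shows that $M^+M^-\ge\exp(\lambda\sum_{r\in I}e_r^2/2)$. Since $\nu_{t'}\le Cs(1+1/\delta_s)^{2k}$ and $1/\delta_s\le s$, it follows that

$$\sum_{r\in I}e_r^2\le\frac4\lambda\log\Theta_{t'}\le C\log(s/\beta).$$

We have therefore found pairs $(v_r',u_r')\in V_r\times U$, $r\in I$, such that

$$\|(v_r',u_r')-(v,u_{t'}^*)\|\le3a,\qquad\sum_{r\in I}|u_r'-v_r'|_r^2\le C\log(s/\beta).\tag{12}$$

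These conditions are jointly convex in $v$ and the pairs. The set of $v$ for which they can be satisfied is thus convex, and contains all of $W_{t'}$.

**4. Application of Lemma 2.** Take any $v\in V_s$, and put $v_s=v$. Working backwards through (9), choose $v_r\in W_r$, $s-T\le r<s$, with $\|v_{r+1}-v_r\|\le\delta$. Put

$$p_r=(v_r,u_r^*),\qquad\|w\|_r=k\sqrt\ell\,|w|_r.$$

We apply Lemma 2 to the $T$ steps preceding $s$, with $\varepsilon=\varepsilon_s$. Its condition (a) is immediate. Condition (b) follows from (7), since $X^{\varepsilon_s}(v')\subseteq K_r$ for all $v'\in V_r$.

For condition (c), use (12) at the point $v_{t'}$. Since $\|p_r-p_{t'}\|\le|I|\delta$ for $r\in I$, the pair $(v_r',u_r')$ is within $4|I|\delta$ of $p_r$. Thus (c) holds with $\Lambda=C\log(s/\beta)$.

The segment from $p_{s-1}$ to $p_s$ has action at most $C\delta$. We conclude that

$$d_{\varepsilon_s}(\Delta,(v,u_s^*))\le\Gamma_s\qquad\text{for all }v\in V_s.\tag{13}$$

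By (3) and (10), every set $X^{\varepsilon_s}(v)$, $v\in V_s$, meets $X^{\varepsilon_s}(u_s^*)$. The control $x^s$ belongs to one of these sets, so (B) gives $\rho(x^s,u_s^*)\le L\varepsilon_s$. ∎

The theorem does not require the parameter to be identifiable. The sets $V_s$ may remain large, provided that their elements have nearly the same solutions.

## VII. THE OPTIMAL RATE OF CONVERGENCE

Define the *order of the barrier* by

$$\kappa=\limsup_{\varepsilon\to0}\frac{\log H(\varepsilon)}{\log\varepsilon},$$

where the ratio is $+\infty$ if $H(\varepsilon)=0$.

**THEOREM 3.** *Let (A) and (B) hold, and let $\delta_s=s^{-\gamma}$, $0<\gamma<1$, and $\alpha>0$.*

(i) *If $\alpha\kappa<\gamma$, the procedure of Section VI with $\varepsilon_s=s^{-\alpha}$ satisfies*

$$\rho(x^s,u_s^*)=O(s^{-\alpha})\quad\text{with probability 1}$$

*for all parameters and noises obeying (1) and (2).*

(ii) *If $\alpha\kappa>\gamma$ and the noise is Gaussian, then for every procedure there is a deterministic sequence obeying (1) such that*

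$$P\{\rho(x^s,u_s^*)>s^{-\alpha}\ \text{infinitely often}\}\ge1/4.$$

*Thus the supremum of the attainable exponents is $\gamma/\kappa$.*

*Proof.* (i) Choose $\kappa'>\kappa$ with $\alpha\kappa'<\gamma$. For large $s$ we have $H(s^{-\alpha})\ge s^{-\alpha\kappa'}$, whereas $\Gamma_s=s^{-\gamma+o(1)}$. All large $s$ belong to $\mathcal S$, and Theorem 2 applies.

(ii) Choose $\kappa'<\kappa$ with $\alpha\kappa'>\gamma$, and numbers $\eta_i\to0$ with $H(\eta_i)\le\eta_i^{\kappa'}$. Put

$$t_i=\lceil\eta_i^{-1/\alpha}\rceil,\qquad\delta^{(i)}=(2t_i)^{-\gamma}.$$

Then $H(\eta_i)/\delta^{(i)}\to0$ and $t_i\delta^{(i)}\to\infty$. For large $i$, Theorem 1 applies with accuracy $\eta_i$ and drift $\delta^{(i)}$, on a time interval contained in $[t_i,2t_i]$. Increments of size $\delta^{(i)}$ obey (1) on this interval.

Since $\sum\delta_s=\infty$ and $U$ is convex, we may pass to a subsequence along which the parameter can move between any two points of $U$ during $[2t_i,t_{i+1}]$. Construct the sequence $u_s^*$ inductively. Bring it to the starting point given by Theorem 1 at time $t_i$, and then follow the continuation given by that theorem.

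On each interval $[t_i,2t_i]$, an error greater than $\eta_i\ge s^{-\alpha}$ occurs with probability at least $1/4$. Later choices do not affect this probability. By Fatou's lemma, infinitely many of these events occur with probability at least $1/4$. ∎

Theorems 1 and 2 also describe a constant drift $\delta$. Fix $\eta>0$, let $\delta$ be small, and take $\beta=\exp(-\delta^{-\eta/2})$ in Theorem 2. If $H(\varepsilon)\ge\delta^{1-\eta}$, then with probability at least $1-\beta$ the error is at most $L\varepsilon$ throughout

$$1/\delta\le s\le\exp(\delta^{-\eta/2}).$$

If instead $H(\varepsilon)<c\delta$ and the noise is Gaussian, every procedure can be made to exceed the error $\varepsilon$, with probability at least $1/4$, in any prescribed interval of $C/\delta$ steps.

## VIII. CALCULATION OF THE EXPONENT

Call a pair $(v,u)$ *confounded* if $X^0(v)\cap X^0(u)=\emptyset$ and $A(x)u=A(x)v$ for all $x$ in a neighborhood of $X^0(v)$ in $X$. This is a local form of the familiar obstruction behind incomplete learning.

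**THEOREM 4.** *Let (A) hold. If there is no confounded pair, then $\kappa<\infty$. If there is one, then $H(\varepsilon)=0$ for all small $\varepsilon$.*

*Proof.* Let $(v,u)$ be confounded. For small $\varepsilon$, the set $X^\varepsilon(v)$ lies in the given neighborhood and is disjoint from $X^\varepsilon(u)$. The segment from $(v,v)$ to $(v,u)$ then has zero action.

Now suppose that there is no such pair, and put

$$S(v,u)=\min_{x\in X}\max\{\rho(x,v),\rho(x,u)\}.$$

This function vanishes on $\Delta$, and the endpoints in (3) are exactly the pairs with $S>\varepsilon$. It is continuous and semialgebraic, hence Hölder continuous by the Łojasiewicz inequality. For small $\varepsilon$, every path in (3) therefore ends with an arc of length at least $\varepsilon^C$ on which $S\ge\varepsilon/2$.

The function $\sup\{\|A(x)(u-v)\|\mid\rho(x,v)<\varepsilon\}$ is lower semicontinuous and is at most $D_\varepsilon$. By assumption it is positive on the compact set $\{S\ge\varepsilon/2\}$. The infimum of $D_\varepsilon$ over this set is thus a positive semialgebraic function of $\varepsilon$, and so is at least $\varepsilon^C$ for small $\varepsilon$. (For both facts about semialgebraic functions, see Bochnak, Coste, and Roy 1998, Section 2.6.) It follows that $H(\varepsilon)\ge\varepsilon^{3C}$. ∎

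Under the assumptions of Theorem 3, some power rate is therefore attainable whenever there is no confounded pair. In regular models the rate depends on how many derivatives of the response are needed to locate the optimum. Let $T_m(x)w$ be the vector of all derivatives of $A(\cdot)w$ at $x$ of orders $0,\ldots,m$.

**THEOREM 5.** *Let (A) hold with $\rho=\|x-x^*(u)\|$, and let $m\ge0$ be an integer. Assume that*

(a) *$X$ is convex with nonempty interior, $A$ is polynomial, and $x^*$ is Lipschitz;*

(b) $\|x^*(u)-x^*(v)\|\le C\|T_m(x^*(v))(u-v)\|$ *for all $u,v\in U$;*

(c) *for some $v\in U$ and $w\in R^k$, the derivatives of $A(\cdot)w$ of order less than $m$ vanish at $x^*(v)$, while $v+tw\in U$ and $\|x^*(v+tw)-x^*(v)\|\ge ct$ for small $t>0$.*

*Then $c\varepsilon^{2m+3}\le H(\varepsilon)\le C\varepsilon^{2m+3}$ for small $\varepsilon$, so that $\kappa=2m+3$.*

*Proof.* Two sets of ε-solutions are disjoint exactly when their centers are more than $2\varepsilon$ apart. By (c), the path $(v,v+tw)$ reaches such a pair with $t\le C\varepsilon$. Along it $D_\varepsilon\le Ct\varepsilon^m$, which gives the upper bound.

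For every $v$, the set $X^\varepsilon(v)$ contains a ball of radius $c\varepsilon$. Rescaling about $x^*(v)$ and using the equivalence of norms on polynomials of bounded degree, we obtain

$$D_\varepsilon(v,u)\ge c\varepsilon^m\|T_m(x^*(v))(u-v)\|\ge c\varepsilon^m\|x^*(u)-x^*(v)\|.$$

Every path in (3) ends with an arc of length $c\varepsilon$ on which the two solutions are at least $\varepsilon$ apart. This gives the lower bound. ∎

Direct observation of the parameters corresponds to $m=0$ and the familiar exponent $1/3$. The example of Section II has $m=1$ when $U$ has nonempty interior and $u_1,u_2$ are bounded away from zero, which gives $1/5$. Any $m$ is obtained by observing a polynomial of degree $m$ in one variable and taking its leading coefficient as the optimal control.

In Theorem 5 a path of the optimal order keeps one parameter at rest. The last theorem shows that this fails in general.

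**THEOREM 6.** *Let $p\ge5/2$ be rational, and let*

$$X=[0,1],\qquad U=[0,1/4]\times[0,1],\qquad A(x)=\operatorname{diag}(1,x^p),\qquad\rho(x,(a,b))=|x-a-a^2b|.$$

*Then $\kappa=p+1/2$. Paths in (3) along which $v$ is fixed have action at least $c\varepsilon^{\max\{3,p\}}$ for small $\varepsilon$.*

*Proof.* For $v=(a,b)$, $u=(a',b')$, and small $\varepsilon$,

$$D_\varepsilon(v,u)^2=(a-a')^2+(a+a^2b+\varepsilon)^{2p}(b-b')^2.$$

Start with $v=u=(0,0)$ and raise $b'$ to 1. This has action at most $\varepsilon^{2p}$. Then raise $a$ and $a'$ together to $2\sqrt\varepsilon$, with action at most $C\varepsilon^{p+1/2}$. The solutions are now $4\varepsilon$ apart, so $H(\varepsilon)\le C\varepsilon^{p+1/2}$.

For the converse, let $(v,u)$ be the endpoint of any path in (3), and put $\theta=|b-b'|$. Then

$$2\varepsilon<\tfrac32|a-a'|+a^2\theta.$$

If $|a-a'|\ge\varepsilon/2$, the final arc of length $\varepsilon/8$ has action at least $c\varepsilon^3$. Otherwise $a^2\theta\ge\varepsilon$, and in particular $a\ge\sqrt\varepsilon$. On the final arc of length $\min\{a,\theta\}/4$ we have $D_\varepsilon^2\ge ca^{2p}\theta^2$. Moreover,

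$$a^{2p+1}\theta^2\ge\varepsilon^2a^{2p-3}\ge\varepsilon^{p+1/2},\qquad a^{2p}\theta^3\ge\varepsilon^3a^{2p-6}\ge\varepsilon^{\max\{3,p\}}.$$

Since $p+1/2\ge\max\{3,p\}$, the action is at least $c\varepsilon^{p+1/2}$ in every case. If $v$ is fixed, the last arc may be taken of length $\theta/4$, which gives the second assertion. ∎

Thus every rational $\kappa\ge3$ occurs. For the polynomial model $p=3$, the optimal exponent is $2\gamma/7$, whereas comparison with a parameter at rest would suggest $\gamma/3$.

Condition (B) was used only in the last sentence of the proof of Theorem 2. Theorem 1 and estimate (13) hold without it, but we do not claim that they then match. We also make no claim for observations nonlinear in the parameters, for the sharpness of the subpolynomial factor in (10), or for the computational efficiency of the procedure when $k$ is large.
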